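\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}[mylemma]{Theorem}
\newtheorem{myconjecture}[mylemma]{Conjecture}
\theoremstyle{definition}
\newtheorem{mydefinition}[mylemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{\texttt{V#1}}

\begin{document}

\begin{abstract}
A circuit walk in a polyhedron moves along potential edge directions, each time going as far as feasibility permits. The Klee-Walkup polyhedron has dimension 4, eight facets and graph diameter 5, but Stephen and Yusun showed that all of its realizations have circuit diameter at most 4.

We give a simpler proof of their theorem. In suitable coordinates, a single explicit walk joins the two distant vertices in every realization: follow one edge, then set three coordinates to zero in turn. Separately, we give a short proof of the extension, due to Borgwardt, Stephen and Yusun, to all pointed 4-dimensional polyhedra with eight facets.
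\end{abstract}

\title{An Explicit Circuit Walk in the Klee-Walkup Polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{intro}

The \emph{graph diameter} of a polyhedron is the largest number of edges needed to travel between two of its vertices. Hirsch conjectured that it is at most $f-d$ for a $d$-dimensional polyhedron with $f$ facets. The first counterexample was the unbounded polyhedron $U_4$ of Klee and Walkup~\cite{KW67}, which has $d=4$, $f=8$ and graph diameter 5.

The circuit diameter allows more directions of travel, and it depends on the geometry of a polyhedron as well as on its combinatorics. Stephen and Yusun~\cite{SY15} proved that it is at most 4 for every realization of $U_4$. In this note we derive their theorem from one observation: each of the two vertices at graph distance 5 is the \emph{only} vertex of some 2-face. Such a face is an entire quadrant, so a suitably aimed step cannot miss it, whatever the realization.

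The proof is in Section~\ref{se:polyhedron}. Section~\ref{se:eight} is an independent supplement on other 4-dimensional polyhedra with eight facets.

\section{Circuit Walks and the Hirsch Bound}\label{se:circ}

\subsection{Definitions and Notation}

Let $P=\{x\in\R^n : A^1x=b^1,\ A^2x\ge b^2\}$. All our polyhedra are pointed, that is, they have a vertex.

\begin{mydefinition}
A \emph{circuit direction} of $P$ is a nonzero $g\in\ker(A^1)$ such that the support of $A^2g$ is inclusion-minimal over all nonzero vectors of $\ker(A^1)$. A \emph{circuit walk of length $k$} is a sequence $y^0,\dots,y^k$ of points of $P$ in which each $y^{i+1}-y^i$ is a circuit direction and each step is \emph{maximal}: it cannot be prolonged beyond $y^{i+1}$ within $P$. The \emph{circuit diameter} is the least $k$ such that every vertex can be reached from every other by a circuit walk of length at most $k$.
\end{mydefinition}

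The customary normalization of circuits has no effect on walks, so we omit it. We use the standard fact that \emph{any nonzero vector $g$ parallel to an edge, bounded or not, is a circuit direction}. Indeed, the common kernel of $A^1$ and the rows of $A^2$ tight on the edge is the line spanned by $g$. Any $h\in\ker(A^1)$ with $\operatorname{supp}(A^2h)\subseteq\operatorname{supp}(A^2g)$ lies in this kernel. In particular, edge walks are circuit walks.

For each facet $i$, fix an inequality of the system that defines it, and let $s_i(x)\ge0$ denote its slack at $x\in P$.

\subsection{The Circuit Version of the Hirsch Conjecture}

The Hirsch bound on graph diameter fails even for polytopes~\cite{San12}. Borgwardt, Finhold and Hemmecke proposed the following relaxation.

\begin{myconjecture}[\cite{BFH15}]
Every $d$-dimensional polyhedron with $f$ facets has circuit diameter at most $f-d$.
\end{myconjecture}

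To our knowledge this is open, although Natura~\cite{Nat26} has obtained a bound of $O(m^2\log m)$, where $m=f-d$.

We know of two earlier proofs for $U_4$. The one in~\cite{SY15}, which also appears in~\cite{BSY18}, takes two edge steps to a six-sided unbounded 2-face. It shows by a conic combination argument that a certain direction is feasible there, and then distinguishes three places where the step can end. The other, by Borgwardt, Stephen and Yusun~\cite{BSY18}, covers the whole case $d=4$, $f=8$ by strengthening a theorem of Santos, Stephen and Thomas~\cite{SST12} on 4-dimensional spindles.

Our proof takes the same combinatorial data as~\cite{SY15}, and like that proof it exploits unboundedness at the target vertex. Because we write down every point of the walk, we need neither the planar argument nor the case distinction. Setting coordinates to zero one at a time is an idea used by Black, Borgwardt and Brugger~\cite{BBB23} for anti-blocking polytopes, where any order is feasible. What we add is that the combinatorics of $U_4$ forces a particular order to be feasible.

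\section{The Klee-Walkup Polyhedron}\label{se:polyhedron}

Following~\cite{SY15}, let $\tilde U_4\subset\R^4$ be the polyhedron whose eight facets have slacks
\begin{align*}
s_1&=1-6x_1-3x_2+x_4, & s_3&=8-35x_1-45x_2+6x_3+3x_4,\\
s_2&=1-3x_1-6x_2+x_3, & s_4&=8-45x_1-35x_2+3x_3+6x_4,
\end{align*}
and $(s_5,s_6,s_7,s_8)=(x_1,x_2,x_3,x_4)$. A \emph{realization of $U_4$} is any polyhedron combinatorially equivalent to $\tilde U_4$.

Each vertex lies on exactly four facets, which form its label. Two vertices are adjacent when their labels share three digits. There are fifteen vertices (see~\cite{SY15}, or Section~\ref{se:comp} for a check by hand), namely \V{3478} and those on the following four paths:
\begin{equation}\label{paths}
\begin{gathered}
\V{5678}-\V{1678}-\V{1467}-\underline{\V{3467}}-\V{2346}-\V{1234}\\
\V{5678}-\V{1678}-\underline{\V{1478}}-\V{1458}-\V{1345}-\V{1234}\\
\V{5678}-\V{2578}-\underline{\V{2378}}-\V{2367}-\V{2346}-\V{1234}\\
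\V{5678}-\V{2578}-\V{2358}-\underline{\V{3458}}-\V{1345}-\V{1234}
\end{gathered}
\end{equation}
Only the two ends, \V{5678} and \V{1234}, can be more than four edges apart. To see this, note that the underlined vertices are adjacent to \V{3478}. So every vertex other than the ends is within two edges of \V{3478}, and the paths put it within four edges of either end.

\begin{mytheorem}[Stephen and Yusun]\label{main}
Every realization $P$ of $U_4$, described by any linear system, has circuit diameter at most $4$.
\end{mytheorem}

\begin{proof}
It remains to walk between the two ends. To reach \V{1234}, use $(s_1,s_2,s_3,s_4)$ as coordinates on the affine hull of $P$. Then $P$ lies in the nonnegative orthant, \V{1234} is the origin, and its four edges run along the axes. No other vertex lies on both facets \texttt{1} and \texttt{2}, so the edges along the last two axes are unbounded. By convexity, $P$ contains $(0,0,b,c)$ for all $b,c\ge0$.

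The neighbour \V{1678} of \V{5678} has coordinates $(0,a,b,c)$ with $a,b,c>0$. Hence
\[
\V{5678}\ \to\ (0,a,b,c)\ \to\ (0,0,b,c)\ \to\ (0,0,0,c)\ \to\ (0,0,0,0)
\]
is a sequence of points of $P$. The first step is an edge. Each later step is parallel to an edge at the origin, and is maximal because prolonging it makes a coordinate negative. So this is a circuit walk of length 4.

Likewise, \V{5678} is the only vertex on both facets \texttt{5} and \texttt{6}. The same walk in the coordinates $(s_5,s_6,s_7,s_8)$, beginning with the edge $\V{1234}\to\V{1345}$, therefore leads from \V{1234} to \V{5678}.
\end{proof}

For example, in the original coordinates of $\tilde U_4$ the first walk is
\[
(0,0,0,0)\to(\tfrac16,0,0,0)\to(\tfrac{19}6,\tfrac32,\tfrac{35}2,\tfrac{45}2)\to(1,\tfrac32,11,\tfrac{19}2)\to(1,1,8,8).
\]

\section{Other Polyhedra with Eight Facets}\label{se:eight}

With a somewhat longer argument one can do without the list of vertices, and so recover the circuit 4-step theorem of~\cite{BSY18}. We combine three known ideas. The first is to truncate a polyhedron by reversed copies of the facets at the target, placed through the starting point~\cite{BSY18,BBB23}. The second is Balinski's connectivity argument~\cite{Bal61}. The third is the argument that 3-dimensional spindles have length at most 3, given in dual form in~\cite[Proposition~2]{ST11}. By truncating only after the walk has entered a facet of the target, we avoid any result on 4-dimensional spindles.

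\begin{mylemma}\label{three}
Let $p$ and $v$ be vertices on a common facet of a $4$-dimensional polyhedron $P$. If at most one facet of $P$ misses both, then there is a circuit walk of length at most $3$ from $p$ to $v$.
\end{mylemma}

\begin{proof}
To the \emph{old} inequalities $s_i\ge0$, add the \emph{new} inequality $s_i\le s_i(p)$ for each facet $i$ containing $v$. The slacks of these facets determine a point, so the result is a bounded polytope $Q\subseteq P$. It has $p$ and $v$ as vertices, and it lies in the 3-dimensional affine hull $H$ of the common facet. Each new row is the negative of an old one, so the circuit directions are unchanged.

Let $s$ be the slack of the facet missing both $p$ and $v$, or put $s=1$ if there is none. From each of $p$ and $v$, follow edges of $Q$ that increase $s$ until reaching the face where $s$ is largest. That face has a connected graph, so we obtain a path from $p$ to $v$ on which $s>0$.

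A vertex $w$ of this path is determined in $H$ by three independent tight inequalities, each of which is also tight at $p$ or at $v$. Two of them are tight at the same point $t\in\{p,v\}$, so $w$ is equal or adjacent to $t$. Consider the last vertex of the path that is equal or adjacent to $p$. Either it is $v$, or its successor is equal or adjacent to $v$. Thus a shortest path from $p$ to $v$ in $Q$ has at most three edges.

Each step $y\to y'$ of this shortest path is maximal in $P$, provided that some old inequality is tight at $y'$ but not at $y$. If $y=p$, take any inequality tight at $y'$ but not at $p$. It is old, since all the new ones are tight at $p$. If $y\ne p$, then $\operatorname{conv}\{y',v\}$ is a face of $Q$ missing $y$, so some inequality is tight at $y'$ and $v$ but not at $y$. It is old, since a new inequality tight at $v$ reads $s_i\le0$ and is tight on all of $Q$.
\end{proof}

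\begin{mytheorem}[Borgwardt, Stephen and Yusun]
Every pointed $4$-dimensional polyhedron with eight facets has circuit diameter at most $4$.
\end{mytheorem}

\begin{proof}
Let $u$ and $v$ be distinct vertices; each is on at least four facets. If they share two or more facets, they lie on a common edge or on a 2-face with at most six sides. The graph of such a 2-face is a cycle on at most six vertices or a path on at most five, so four edge steps suffice. If they share exactly one facet, Lemma~\ref{three} applies with $p=u$.

If they share none, every facet contains exactly one of them. Step along an edge from $u$ to a vertex $p$. It lies on three of the four facets through $u$ and on a facet through $v$, so Lemma~\ref{three} completes the walk.
\end{proof}

\section{Computational Details}\label{se:comp}

The vertex list in Section~\ref{se:polyhedron} is well known; the same fifteen labels appear in~\cite[Section~3.3]{KS09}. For completeness we verify it by hand.

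Substitution shows that the point $T(x)=(s_1(x),\dots,s_4(x))$ has slacks $(s_6,s_5,s_8,s_7,s_1,s_2,s_3,s_4)(x)$. So $T$ is an affine symmetry of $\tilde U_4$, and it permutes the facets by $(1\,5\,2\,6)(3\,7\,4\,8)$. The fifteen labels form five orbits, with the following representatives.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|c|l}
\text{vertex}&(s_1,\dots,s_8)&\text{listed neighbours}&\text{unbounded edges}\\\hline
\V{5678}&(1,1,8,8,0,0,0,0)&2&(0,0,1,0),\ (0,0,0,1)\\
\V{1678}&\frac16(0,3,13,3,1,0,0,0)&3&(0,0,1,0)\\
\V{1467}&\frac19(0,3,11,0,2,0,0,3)&3&(1,0,3,6)\\
\V{1478}&\frac1{75}(0,24,80,0,11,3,0,0)&4&\text{none}\\
\V{3478}&\frac1{10}(1,1,0,0,1,1,0,0)&4&\text{none}
\end{array}
\]
Each is a vertex on exactly four facets, and the last two columns account for its four edges. Hence no edge leads from a listed vertex to an unlisted one. The graph of a pointed polyhedron is connected, so the list is complete.

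\end{document}
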